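# Incentive-compatibility in mobility-as-a-service auctions: counterexamples, and short proofs for corrected mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi, Liu, Rey, Waller and Kilby (2020) proposed pay-as-you-go (PAYG) and pay-as-a-package (PAAP) auctions for Mobility as a Service (MaaS). Their main results state that both auctions are incentive-compatible and that two online algorithms have competitive ratios approaching $1-1/e$. We show by small examples that these results fail as stated, so they admit no proof at full strength. We then give short proofs of the intended guarantees for corrected mechanisms, which use Vickrey–Clarke–Groves payments and, for PAYG, sell capacity in equal blocks. Each user may submit any number of bids in one time slot, and only her values are private. Welfare is compared with the fractional optimum of each slot at the capacity then available. Both corrected mechanisms are deterministic, incentive-compatible and run in polynomial time. PAAP attains this benchmark. PAYG attains a fraction $(1-R)K/(K+1)$ of it, where $R$ bounds the ratio of a request to the available capacity and $K$ is any fixed positive integer. We also prove restricted versions of the claims for the original rules.

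**Keywords:** Auctions, Incentive-compatibility, Multiple-choice knapsack, Mobility-as-a-Service.

## 1. Introduction

A MaaS platform sells journeys that combine several travel modes. When capacity is scarce, its regulator must decide whom to serve without knowing what each journey is worth to its user. An auction is incentive-compatible (IC) if reporting these values truthfully is a weakly dominant strategy.

This study revisits the guarantees of Xi et al. (2020), hereafter *the source*, with the aim of proving them simply. That aim cannot be met for the mechanisms as written. Suppose that three users value a single seat at 3, 2 and 1. In an empty system, the source serves the highest bidder and charges the lowest bid. The second user therefore gains by bidding 4. Our general results consequently concern modified mechanisms.

We recall the claims at issue (Section 1.1) and the work on which we build (Sections 1.2 and 1.3), and then list our results (Section 1.4).

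### 1.1. Overview of the claimed guarantees

Proposition 1 of the source asserts that PAYG and PAAP are IC. It is argued through a table of six cases and a sensitivity analysis of simplex tableaux.

Its Propositions 2 and 3 assert that two primal-dual algorithms have the competitive ratios

$$
(1-R)\left(1-1/\overline\alpha\right)\quad\text{(PAYG)},\qquad 1-1/\underline\alpha\quad\text{(PAAP)}.\tag{1}
$$

Here $R$ is the largest ratio of a request to the capacity available in its slot. Both $\overline\alpha$ and $\underline\alpha$ have the form $(1+r)^{1/r}$ with $r>0$, so they lie between 1 and $e$.

All our references are to the arXiv text. We have not checked the later journal version (Xi et al., 2023) and make no claim about it.

### 1.2. Auctions and incentive-compatibility

The payments that we use are those of Vickrey (1961), Clarke (1971) and Groves (1973), abbreviated VCG. Nisan and Ronen (2007) observed that they remain truthful when welfare is maximized over any range of allocations fixed in advance.

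The closest work is Dobzinski and Nisan (2010). They obtained a truthful approximation scheme for multi-unit auctions by enumerating the allocations of a few bidders and selling the remaining supply in quadratically many equal blocks. We take the blocks and the dynamic program from them. Their guarantee is relative to the integer optimum and needs no bound on request sizes. Because (1) allows a factor $1-R$, we can omit the enumeration, use only two blocks per user, and compare with the fractional optimum.

### 1.3. Online resource allocation problems

Each slot poses a multiple-choice knapsack problem. Its linear relaxation is known to have an optimum with at most one fractional user (Sinha and Zoltners, 1979; Zemel, 1980), a fact that we reprove. The source's price updates follow the primal-dual method of Buchbinder et al. (2007).

Across slots, online knapsack problems admit no constant competitive ratio without further assumptions (Marchetti-Spaccamela and Vercellis, 1995). Logarithmic guarantees are known for small requests with bounded unit values (Zhou et al., 2008), including requests of bounded duration that release their capacity (Amidu et al., 2025).

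### 1.4. Our contributions

- We prove that corrected PAYG and PAAP mechanisms are IC when each user bids in one slot and only values are private. Multiple bids and binding capacity are allowed, and one identity covers both mechanisms (Proposition 1).
- We show that, against the slot-by-slot fractional benchmark, their ratios exceed the expressions in (1) whenever $R<1$ and $K\ge2$ (Proposition 2 and Corollary 1). The proof uses one rounding lemma and needs no duality or price recursion.
- We prove that the original auctions are IC under a fixed price, single bids and sufficient capacity. For single bids, we also prove the original PAYG ratio slot by slot, in a stronger form (Propositions 3 and 4).
- We give counterexamples to the unrestricted claims, and show that two natural stronger benchmarks admit no constant ratio.

The techniques are classical. Our contribution is the counterexamples and the short route to valid guarantees.

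Section 2 describes the model, Section 3 analyzes the corrected mechanisms, Section 4 treats the original ones, and Section 5 concludes.

## 2. Auction-based mechanisms for MaaS systems

### 2.1. Auction model

In each slot $t\in\Omega$, a set $\mathcal I(t)$ of users bids, and each user belongs to one such set. Bid $j\in\mathcal J_i$ of user $i$ requests a distance $D_i$ in time $T_{ij}$. It consumes $Q_{ij}=D_i^2/T_{ij}>0$ units of mobility resource. Its private value is $v_{ij}\ge0$ and its reported value is $b_{ij}\ge0$. As in the source's Proposition 1, only values can be misreported.

We delete in advance every bid for which no combination of modes meets the user's distance, delay and inconvenience requirements. This test does not involve $b$. Users with no remaining bid are also deleted.

The total capacity is $C$. The capacity $A_t\le C$ available in slot $t$ is determined by earlier allocations. We ignore slots with no users or with $A_t=0$.

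Let $x_{ij}$ be the share of bid $j$ granted to user $i$. We write $b_i\cdot x_i=\sum_j b_{ij}x_{ij}$ and $b\cdot x=\sum_i b_i\cdot x_i$, and define

$$
\Delta_t=\Big\{x\ge0:\ \sum_{j\in\mathcal J_i}x_{ij}\le1\ \text{ for all } i\in\mathcal I(t)\Big\},\qquad X_t=\{x\in\Delta_t:\ Q\cdot x\le A_t\}.
$$

This is the source's compact formulation, before its price test. PAAP may choose any point of $X_t$, whereas PAYG must choose a binary point. A user who pays $\pi_i$ has utility $v_i\cdot x_i-\pi_i$. The welfare of the slot is $W_t=v\cdot x$.

### 2.2. Resource pricing and user payment in the source

The source computes a unit price $p_t$ from the previous load and from the smallest and largest unit bids $b_{ij}/Q_{ij}$, denoted $b_{\min}$ and $b_{\max}$. All three of its price functions give $p_t=b_{\min}$ in an empty system.

Its Models 1.1 (PAYG) and 1.2 (PAAP) maximize $b\cdot x$ subject to the *price test*, which forces $x_{ij}=0$ whenever $b_{ij}<p_tQ_{ij}$. User $i$ pays $p_t\,Q_i\cdot x_i$. We call these the *original auctions*. The source's Algorithms 1 and 2 are its heuristics for the two models.

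### 2.3. Benchmark

**Definition 1.** For the capacities $A_t$ encountered in a run of a mechanism, let

$$
Z_t=\max_{x\in X_t}v\cdot x,\qquad R_t=\max_{i\in\mathcal I(t),\,j\in\mathcal J_i}\frac{Q_{ij}}{A_t},\qquad R=\max_t R_t .
$$

The *slot benchmark* is $Z=\sum_tZ_t$.

The source's competitive analysis sums one dual solution per slot, so it too makes a slot-by-slot comparison. Imposing integrality or a price test could only lower $Z$. The source's displayed offline program also lets a user draw on other slots. Example 6 shows that no constant ratio is possible under that reading.

## 3. Online mobility resource allocation

We define the corrected mechanisms and prove IC in Section 3.1. Section 3.2 gives their running time and Section 3.3 their competitive ratios.

### 3.1. Mathematical programming formulations

Fix an integer $K\ge1$. In a slot with $n$ users, divide $A_t$ into $N=Kn$ equal blocks. Bid $j$ of user $i$ then needs $w_{ij}=\lceil NQ_{ij}/A_t\rceil$ blocks.

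**Model 3.1** (corrected PAYG). Maximize $b\cdot x$ over

$$
F_t=\{x\in\Delta_t:\ x\text{ binary},\ w\cdot x\le N\}.
$$

**Model 3.2** (corrected PAAP). Maximize $b\cdot x$ over $F_t=X_t$.

Model 3.1 respects capacity, because $Q\cdot x\le(A_t/N)\,w\cdot x\le A_t$. In either model, the regulator selects a maximizer $x$, breaking ties by any fixed rule, and charges the VCG payments

$$
\pi_i=H_i-\sum_{k\ne i}b_k\cdot x_k,\qquad\text{where}\quad H_i=\max_{y\in F_t}\sum_{k\ne i}b_k\cdot y_k.\tag{2}
$$

**Proposition 1.** *In the model of Section 2.1, the corrected PAYG and PAAP mechanisms are IC. Payments are nonnegative, and truthful users have nonnegative utility.*

*Proof.* Fix the reports of all users other than $i$. By (2), her utility is

$$
\Big(v_i\cdot x_i+\sum_{k\ne i}b_k\cdot x_k\Big)-H_i .
$$

Her report affects neither $F_t$ nor $H_i$. Reporting $b_i=v_i$ makes the regulator maximize the expression in parentheses over $F_t$, so no other report does better. This maximum is at least $H_i$ because $v_i\ge0$. Finally, $\pi_i\ge0$ because $x\in F_t$. ∎

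### 3.2. Online algorithms

Both mechanisms use only the data of the current slot.

**Lemma 1.** *In a slot with $n$ users and $m$ bids, the corrected PAYG allocation and payments can be computed in $O(Knm)$ arithmetic operations. Those of PAAP require $n+1$ linear programs.*

*Proof.* The PAAP statement is immediate from (2). For PAYG and $0\le c\le N$, let $f_i(c)$ be the largest total bid obtainable from users $1,\dots,i$ with at most $c$ blocks. Then $f_0=0$ and

$$
f_i(c)=\max\Big(\{f_{i-1}(c)\}\cup\{b_{ij}+f_{i-1}(c-w_{ij}):\ w_{ij}\le c\}\Big).
$$

Backtracking from $f_n(N)$ gives the allocation. Let $g_i$ be the same table for users $i,\dots,n$, with $g_{n+1}=0$. Then $H_i=\max_c\,[f_{i-1}(c)+g_{i+1}(N-c)]$. The total work is $O(Nm)$. ∎

### 3.3. Competitive ratios

**Lemma 2.** *For every $x\in\Delta_t$ there is a binary $y\in\Delta_t$ with*

$$
v\cdot y\ge v\cdot x\qquad\text{and}\qquad w\cdot y\le w\cdot x+\max_{i,j}w_{ij}.
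$$

*Proof.* Give each user an empty option of zero value and weight, so that her shares sum to one. Choose a vertex $\xi$ maximizing $v\cdot\xi$ over the polytope $P=\{\xi\in\Delta_t: w\cdot\xi=w\cdot x\}$.

Suppose that two users each have positive shares of two options. Moving share between a user's two options defines one direction for each of these users. Some nonzero combination $d$ of the two directions satisfies $w\cdot d=0$. Then $\xi\pm\varepsilon d\in P$ for small $\varepsilon>0$, which is impossible at a vertex.

Hence at most one user is split. Give that user her most valuable option in full. The value does not fall, and the weight rises by at most $\max_{i,j}w_{ij}$. ∎

**Proposition 2.** *Under truthful bidding, corrected PAAP has $W_t=Z_t$ in every slot, and corrected PAYG has*

$$
W_t\ge\frac{K}{K+1}\,(1-R_t)\,Z_t .
$$

*Proof.* The PAAP statement holds by definition. For PAYG we may assume $R_t<1$. Let $x^*\in X_t$ attain $Z_t$. Rounding up adds less than one block to each bid, and each user's shares sum to at most one. Therefore

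$$
w\cdot x^*\le N+n\qquad\text{and}\qquad\max_{i,j}w_{ij}<R_tN+1 .
$$

Put $\theta=(1-R_t)N/(N+n)=(1-R_t)K/(K+1)$, and apply Lemma 2 to $\theta x^*$. We obtain a binary $y$ with $v\cdot y\ge\theta Z_t$ and

$$
w\cdot y<(1-R_t)N+R_tN+1=N+1 .
$$

Since $w\cdot y$ is an integer, $y\in F_t$. The mechanism maximizes welfare over $F_t$, so $W_t\ge\theta Z_t$. ∎

**Corollary 1.** *Against the slot benchmark, corrected PAAP has ratio $1$, and corrected PAYG has ratio at least $(1-R)K/(K+1)$. If $R<1$ and $K\ge2$, both exceed the corresponding expressions in (1).*

*Proof.* Sum Proposition 2 over $t$, and note that $1-1/\alpha<2/3$ for $1<\alpha<e$. ∎

## 4. The original mechanisms

### 4.1. Guarantees under additional assumptions

We omit the index $j$ when each user has one bid, and write $a^+=\max\{a,0\}$.

**Proposition 3.** *The original auctions are IC in any slot in which (i) the price $p_t\ge0$ is independent of the reports, (ii) each user has one bid, and (iii) all requests fit in $A_t$ together.*

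*Proof.* Any report gives user $i$ utility $(v_i-p_tQ_i)x_i\le(v_i-p_tQ_i)^+$. A truthful report attains this bound, since it yields $x_i=1$ if $v_i>p_tQ_i$ and $x_i=0$ if $v_i<p_tQ_i$. ∎

With single bids, the source's Algorithm 1 works as follows. It sorts users by decreasing unit bid $d_i=b_i/Q_i$ and retains the longest prefix that fits in $A_t$. Starting from $q=0$, it accepts each retained user who passes the price test and has $d_i\ge q$. After each acceptance it updates

$$
q\leftarrow q\Big(1+\frac{Q_i}{A_t}\Big)+\frac{b_i}{(\alpha_t-1)A_t},\qquad\alpha_t=(1+R_t)^{1/R_t}.\tag{3}
$$

Let $Z'_t$ be the optimum $Z_t$ restricted to bids that pass the price test. This is the value of the source's linear program for slot $t$.

**Proposition 4.** *Suppose that each user submits one truthful bid and that unserviceable bids are deleted as in Section 2.1. Then the source's Algorithm 1 satisfies*

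$$
W_t\ge\min\{1-R_t,\ 1-1/\alpha_t\}\,Z'_t .
$$

*Proof.* Assume $R_t<1$. Bids failing the price test are sorted last and never accepted, so we discard them. For every $\lambda\ge0$, the constraints $Q\cdot x\le A_t$ and $0\le x_i\le1$ give

$$
Z'_t\le\lambda A_t+\sum_i(b_i-\lambda Q_i)^+ .\tag{4}
$$

Since $q$ never decreases, the winners form a prefix $1,\dots,h$. If everyone wins, then $W_t=Z'_t$. Otherwise there are two cases.

*User $h+1$ was not retained.* The winners then use $U>(1-R_t)A_t$ units. Taking $\lambda=d_{h+1}\le W_t/U$ in (4) gives

$$
Z'_t\le W_t+\lambda(A_t-U)\le W_tA_t/U\le W_t/(1-R_t).
$$

*User $h+1$ was retained.* Let $\lambda$ be the final value of $q$. Then $\lambda>d_{h+1}$, so the terms of (4) with $i>h$ vanish. Let $q_i$ be the value of $q$ just before winner $i$ is accepted. As $q_i\le\min\{\lambda,d_i\}$, we have $(b_i-\lambda Q_i)^+\le b_i-q_iQ_i$. Summing the increments in (3) gives

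$$
\lambda A_t=\sum_{i\le h}q_iQ_i+\frac{W_t}{\alpha_t-1}.
$$

Thus (4) yields $Z'_t\le W_t\,\alpha_t/(\alpha_t-1)$. ∎

The second case is the accounting of Buchbinder et al. (2007), which the source also uses. Separating the two cases replaces the product in (1) by a minimum.

### 4.2. Counterexamples

Every example starts from an empty system. Any sizes $Q_{ij}$ can be realized by choosing $T_{ij}=D_i^2/Q_{ij}$ and providing a mode of speed $D_i/T_{ij}$ with no inconvenience cost. Large distances give long trips.

Examples 1–3 apply to both PAYG and PAAP. They show that none of the three assumptions of Proposition 3 can be dropped.

**Example 1 (the price depends on the report).** Let $C=1$, and take one user with $Q=1$ and $v=2$. With any report $b>0$, she is served and pays $b_{\min}=b$. Reporting 1 raises her utility from 0 to 1.

The source's Algorithm 3 instead charges the final unit price $q$ of its Algorithm 1 or 2. Here $\alpha_t=2$ and both algorithms return $q=b$, so the same deviation is profitable.

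**Example 2 (two bids).** Fix $p_t=1$ and $C=5$. One user has bids of sizes $(1,4)$. The report $(3,4)$ obtains the second bid. The report $(1,3)$ obtains the first, because the second fails the price test.

Let $\pi$ and $\pi'$ be any payments for these two reports. IC for the true values $(3,4)$ and $(1,3)$ requires, respectively,

$$
4-\pi\ge3-\pi',\qquad1-\pi'\ge3-\pi .
$$

Adding gives $5\ge6$. This is a failure of weak monotonicity (Bikhchandani et al., 2006). With this fixed price test, no payment rule makes the original allocation rule IC.

**Example 3 (binding capacity).** Let $C=1$, and take three users with $Q=1$ and values $3,2,1$. The second user loses when truthful. If she reports 4, she wins, pays 1 and has utility 1. This holds whether the price is fixed at 1 or computed as $b_{\min}$.

**Example 4 (dual prices and the PAAP algorithm).** Let $C=3$, and take two users with $Q=2$ and values 3 and 2. The source's IC argument for PAAP interprets the dual variable of the capacity constraint as the unit price. If the second user reports $b\in(0,2]$, the allocation is $(1,\tfrac12)$, and complementary slackness forces this price to be $b/2$. Her utility is $(2-b)/2$, so underbidding is again profitable.

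With single bids, the source's Algorithm 2 sets $x_i=1$ whenever $d_i\ge q$. Under truthful bidding here, its parameter is $\underline\alpha=(5/3)^{3/2}>2$. After the first user, $q=1/(\underline\alpha-1)<1=d_2$. It therefore serves both users in full, using 4 units of a capacity of 3. Its output is infeasible, so it is not a competitive allocation algorithm.

**Example 5 (the PAYG ratio).** Take one slot, $C=2M$, and $M\ge15$ users. Each has the two bids $(Q,v)=(1,1)$ and $(M,2)$. Then $R=1/2$ and $\overline\alpha=9/4$, so (1) promises the ratio $5/18$.

The source's Algorithm 1 forms its prefix using each user's largest request. It retains two users and obtains welfare at most 4. Serving all the small bids gives welfare $M$. That allocation passes the online price test at price $2/M$, and the test in the source's offline model at price $1/2+2/M$. The ratio is thus at most $4/M<5/18$, and it tends to zero as $M$ grows.

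**Example 6 (stronger benchmarks).** Let $C$ and $L\ge2$ be positive integers, and consider $L$ slots.

(a) Suppose that the benchmark may count a user against any slot up to her departure. Let $LC$ users with $Q=v=1$ bid and depart in the last slot. Add one user of value zero, so that $b_{\min}=0$ and the offline unit price never exceeds 1. Every $A_t$ equals $C$, so the benchmark obtains $LC$. Any online mechanism obtains at most $C$.

(b) Suppose instead that the benchmark may save capacity for later users. We use the standard online knapsack construction. In slot $t$, let $C$ users of size 1 and value $L^t$ arrive, with trips that start at once and outlast slot $L$. A deterministic online rule sells at most $C$ units in total, and hence at most $C/L$ in some slot $s$. If arrivals stop after slot $s$, its welfare is at most $2CL^{s-1}$, against an optimum of $CL^s$.

In both cases the ratio is at most $2/L$, even with fractional allocations and requests arbitrarily small relative to $C$.

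## 5. Conclusion and remarks

### 5.1. Conclusion

The IC and competitive-ratio claims of Xi et al. (2020) fail for their original mechanisms. After the allocation and payment rules are corrected, IC follows from the VCG identity. Ratios larger than the claimed ones then follow, against the slot benchmark, by scaling a fractional optimum and rounding one user.

### 5.2. Remarks and future research

The correction has costs. Users no longer pay a common unit price, and the PAYG dynamic program is slower than the source's sort-and-scan heuristic. Also, the slot benchmark depends on the capacities that a mechanism leaves for itself. Corollary 1 therefore compares guarantees, and does not compare the total welfare of two different runs.

By Example 6(b), a constant guarantee against a planner who knows future demand needs further assumptions, such as bounded unit values or a demand distribution. Combining these with multi-bid MaaS auctions is a natural next step.

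## References

Amidu, Y., Elbassioni, K., Gabor, A.F., 2025. Online multiple resource allocation problems with departures via the primal-dual approach. arXiv:2510.04737.

Bikhchandani, S., Chatterji, S., Lavi, R., Mu'alem, A., Nisan, N., Sen, A., 2006. Weak monotonicity characterizes deterministic dominant-strategy implementation. *Econometrica* 74, 1109–1132.

Buchbinder, N., Jain, K., Naor, J., 2007. Online primal-dual algorithms for maximizing ad-auctions revenue. *European Symposium on Algorithms*, 253–264.

Clarke, E.H., 1971. Multipart pricing of public goods. *Public Choice* 11, 17–33.

Dobzinski, S., Nisan, N., 2010. Mechanisms for multi-unit auctions. *Journal of Artificial Intelligence Research* 37, 85–98. arXiv:1401.3834.

Groves, T., 1973. Incentives in teams. *Econometrica* 41, 617–631.

Marchetti-Spaccamela, A., Vercellis, C., 1995. Stochastic on-line knapsack problems. *Mathematical Programming* 68, 73–104.

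Nisan, N., Ronen, A., 2007. Computationally feasible VCG mechanisms. *Journal of Artificial Intelligence Research* 29, 19–47.

Sinha, P., Zoltners, A.A., 1979. The multiple-choice knapsack problem. *Operations Research* 27, 503–515.

Vickrey, W., 1961. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16, 8–37.

Xi, H., Liu, W., Rey, D., Waller, S.T., Kilby, P., 2020. Incentive-compatible mechanisms for online resource allocation in mobility-as-a-service systems. arXiv:2009.06806.

Xi, H., Liu, W., Waller, S.T., Hensher, D.A., Kilby, P., Rey, D., 2023. Incentive-compatible mechanisms for online resource allocation in Mobility-as-a-Service systems. *Transportation Research Part B* 170, 119–147.

Zemel, E., 1980. The linear multiple choice knapsack problem. *Operations Research* 28, 1412–1423.

Zhou, Y., Chakrabarty, D., Lukose, R., 2008. Budget constrained bidding in keyword auctions and online knapsack problems. *Workshop on Internet and Network Economics*, 566–576.
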